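# Hardness of Approximate Two-level Logic Minimization from the Basic PCP Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

TT-MinDNF is the problem of finding the least number of terms in a DNF formula for a function of $d$ variables given by its complete truth table. Feldman proved that it is NP-hard to approximate within $d^\gamma$ for some constant $\gamma>0$. His proof rests on the sub-constant error PCP of Raz and Safra. We give a short proof that needs only the basic, constant-gap PCP theorem. It uses no low-degree test, parallel repetition or partition system, and it yields an explicit $\gamma$. For comparison, we also show that if the Raz–Safra PCP is granted, then the whole proof takes about a page.

## 1 Introduction

Two-level logic minimization (TT-MinDNF) asks for the size of a smallest DNF formula with a given truth table. The problem goes back to Quine [17], and Masek showed that it is NP-complete [15]. For functions of $d$ variables, the greedy algorithm for SET-COVER achieves approximation ratio $O(d)$. Feldman proved that this ratio is optimal up to a polynomial.

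**Theorem 1.1 ([10])** *For some constant $\gamma>0$, approximating TT-MinDNF on $d$ variables within a factor $d^\gamma$ is NP-hard.*

The proof in [10] takes its growing gap from the Raz–Safra PCP [18], a deep strengthening of the PCP theorem. That PCP is converted to a multi-prover system and normalized in two further steps. It is then combined with the set systems of Lund and Yannakakis [14] and embedded in the hypercube. Two more reductions produce a partial truth table and finally a complete one.

In this paper we prove Theorem 1.1, for every $\gamma<1/400$, from the constant-factor hardness of bounded-occurrence MAX-3SAT. The reduction is deterministic and runs in polynomial time. The only other result we import is the classical Beneš permutation network, and the probabilistic estimates use only first and second moments.

### 1.1 Relation to Other Work

Feldman's is the only earlier proof of Theorem 1.1 that we know. Allender *et al.* [1] independently obtained the factor $d^\gamma$, and Khot and Saket [13] later obtained $d^{1-\epsilon}$. Both results assume that NP has no quasi-polynomial time algorithms. The paper [10] also contains an independent theorem on proper learning with membership queries, which we do not treat.

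Our passage from covering problems to truth tables uses two ideas from [10] (see also [1]): monotone terms, and replication by a parity function. We merge them into one step and omit the gadget of Gimpel [11].

The closest precedent for our gap amplification is the work of Dinur and Meir [7]. They route a PCP on a fixed network, as in [16], and encode assignments by their restrictions to subspaces, as in [12]. We borrow both ideas. Their goal is a two-query PCP, which requires the analysis of a direct product test. A covering problem allows many queries, and this lets us do without such a test.

Selecting an entry of a list by its values at random points is familiar from list decoding [19], and a related conditioning argument appears in [9]. Barto and Kozik [4] give a combinatorial gap theorem for lists of partial assignments. It concerns the longest list, whereas covering problems require a bound on the average length. We have not seen elsewhere the two steps behind Claim 4.5: refuting every entry of a list by its own clause, and using concentration of measure to fit all these clauses into one point of a small hypercube.

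### 1.2 Outline and Organization

Regard the variables of a 3-CNF formula with $m$ clauses as the points of a vector space. An intended cover specifies the values of a satisfying assignment on every three-dimensional subspace. A cover that is $g$ times larger offers a short list of candidates for a typical subspace.

Consider the subspaces that contain one random plane. Two entries of a short list that agree on the plane almost always agree at a further random point. Hence each candidate for the values on the plane determines an assignment to almost all variables. If the formula is far from satisfiable, this assignment falsifies many clauses. We take a list with $O(g)$ entries and choose one falsified clause for each entry. These clauses together describe a point that the cover misses.

This point refers to $O(g)$ subspaces, each with a name of $\Theta(\log m)$ bits, but we can afford only $O(\log m)$ bits in total. We therefore arrange that the variables of each clause are close in Hamming distance, and we choose all the clauses near one random location. The names then nearly coincide and can be written on top of one another.

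Section 3 reduces a covering problem to TT-MinDNF. Section 4 proves that this problem is hard, which completes the proof. Section 5 is optional: it gives a shorter substitute for Section 4 that starts from the PCP used in [10].

## 2 Preliminaries

We write $\texttt{DNF-size}(f)$ for the least number of terms in a DNF formula for $f$, $\texttt{par}$ for parity, and $\mathrm{dist}$ for Hamming distance between bit strings. Logarithms are binary and $[k]=\{1,\dots,k\}$. A partial assignment *falsifies* a clause if it assigns all the variables of the clause and makes the clause false.

As in [10], PHC-COVER is the problem of covering given points of a hypercube by as few as possible of some given terms. We need only monotone terms, so we describe both points and terms as sets. A *monotone instance over $n$ variables* consists of two families $\mathcal S$ (the points) and $\mathcal T$ (the terms) of subsets of an $n$-element set. A term $T$ *covers* a point $X$ if $T\subseteq X$. Let $\tau(\mathcal S,\mathcal T)$ be the least number of terms that cover all the points. If no cover exists, then $\tau=\infty$ and the instance is *infeasible*.

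For a bit string $a$ of length $q$, let $\langle a\rangle=\{(i,a_i)\mid i\in[q]\}\subseteq[q]\times\{0,1\}$.

We use the PCP theorem [2, 3] (see also [6]) in the following standard form [8, Section 2.1].

**Theorem 2.1** *There is a constant $\epsilon>0$ for which the following is NP-hard. Given a 3-CNF formula $\psi$ in which each variable occurs at most five times, distinguish the case that $\psi$ is satisfiable from the case that every assignment falsifies at least an $\epsilon$ fraction of its clauses.*

In the second case we say that $\psi$ is *far*. We also use the Beneš network.

**Theorem 2.2 ([5, 20])** *Every permutation of $\{0,1\}^q$ is a composition of $2q-1$ permutations, each of which changes at most one bit of every string. They can be found in time $2^{O(q)}$.*

Finally, we need a weak and well-known form of concentration of measure.

**Lemma 2.3** *If $B\subseteq\{0,1\}^\ell$ has density at least $\delta>0$ and $w$ is uniform in $\{0,1\}^\ell$, then $\mathbf E[\mathrm{dist}(w,B)]\le\sqrt{\ell/\delta}$.*

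**Proof:** Reveal the bits of $w$ one at a time. Each changes the conditional expectation of $\mathrm{dist}(w,B)$ by at most 1, and these changes are uncorrelated. So the variance is at most $\ell$. The distance is zero with probability at least $\delta$, and therefore its mean $\mu$ satisfies $\delta\mu^2\le\ell$. □

## 3 From Monotone PHC-COVER to TT-MinDNF

**Lemma 3.1** *Given a feasible monotone instance over $n$ variables with optimum $\tau$, one can compute in time $2^{O(n)}$ the truth table of a function $f$ of $2n+1$ variables such that*
$$2^n\tau\le\texttt{DNF-size}(f)\le 2^n(\tau+1).$$

**Proof:** Identify sets $X$ with their characteristic vectors. For $z\in\{0,1\}^{n+1}$ define
$$f(X,z)=\begin{cases}\texttt{par}(z)&\text{if }X\in\mathcal S,\\ 1&\text{if }X\notin\mathcal S\text{ and }X\text{ contains a member of }\mathcal T,\\ 0&\text{otherwise.}\end{cases}$$

For the upper bound, take the conjunction "$T\subseteq X$ and $z=a$" for each $T$ in an optimal cover and each of the $2^n$ strings $a$ of odd parity. Add the conjunction "$X=X_0$" for each $X_0$ in the second case. The disjunction of all these is $f$.

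For the lower bound, fix a DNF formula for $f$. For $a$ of odd parity, let $\mathcal Q_a$ consist of its terms that accept $(X,a)$ for some $X\in\mathcal S$. Flipping any bit of $a$ turns such an input into a zero of $f$. So every term in $\mathcal Q_a$ forces $z=a$, and the $2^n$ sets $\mathcal Q_a$ are disjoint.

For $Q\in\mathcal Q_a$, let $X_Q$ be the set of $X$-variables that appear unnegated in $Q$. Then $Q$ accepts $(X_Q,a)$, so $f(X_Q,a)=1$. Hence $X_Q$ contains some $T_Q\in\mathcal T$ (by feasibility, if $X_Q\in\mathcal S$). Whenever $Q$ accepts $(X,a)$ we have $T_Q\subseteq X_Q\subseteq X$. The terms $T_Q$ therefore cover $\mathcal S$, and $|\mathcal Q_a|\ge\tau$. □

## 4 Hardness of Approximation

Let $\psi$ be a formula with $m$ clauses as in Theorem 2.1. By taking disjoint copies we may assume that $m$ exceeds any given constant. Let $g$ be the largest power of two with $g^{400}\le\log m$. This will be our gap. Set
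$$k=7g,\qquad \delta=g^{-5},\qquad c=g^{16},\qquad p=c^2 .$$
Let $\ell$ be the least multiple of $\log p$ that is at least $2\log m$. Thus $\ell=\Theta(\log m)=\Theta(g^{400})$.

Let $\mathbb F$ be the field with $p$ elements, and let $V=\{0,1\}^\ell$. Cutting strings into pieces of $\log p$ bits identifies $V$ with $\mathbb F^r$, where $r=\ell/\log p$.

### 4.1 Making the Clauses Local

**Lemma 4.1** *One can construct in polynomial time a CNF formula $\Psi$ with variable set $V$ and at most three variables per clause such that*

1. *any two variables of a clause are at distance at most $3\ell/g^4$;*
2. *if $\psi$ is satisfiable, then so is $\Psi$;*
3. *if $\psi$ is far, then every partial assignment that falsifies no clause of $\Psi$ leaves at least a $2\delta$ fraction of $V$ unassigned.*

**Proof:** Put $K=g^4$ and write $V=\mathbb Z_K\times W$, where $W=\{0,1\}^{\ell-\log K}$. Replace $\psi$ by disjoint copies of itself, so that its number of clauses $m'$ lies between $|W|/8$ and $|W|/4$. Give the occurrences of variables in $\psi$ distinct addresses in $W$, with the addresses in one clause differing only in their last two bits.

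Let $\pi$ be a permutation of $W$ that has the occurrences of each variable as one cycle. Grouping the factors in Theorem 2.2 gives $\pi=\pi_{K-1}\circ\dots\circ\pi_0$, where each $\pi_i$ changes at most $\lceil2\ell/K\rceil$ bits. Define a permutation of $V$ by
$$\Pi(i,a)=(i+1,\pi_i(a)).$$
Since $\Pi^K(0,a)=(0,\pi(a))$, each variable of $\psi$ has its own cycle of $\Pi$, which passes through $(0,a)$ for all its occurrences $a$.

The formula $\Psi$ contains the clauses of $\psi$, with the variable at address $a$ replaced by $(0,a)$. For each $v\in V$ it also contains two clauses saying that $v$ and $\Pi(v)$ have equal values. Properties 1 and 2 follow directly.

Suppose that a partial assignment falsifies no clause of $\Psi$ and leaves $e$ variables unassigned. It is constant on each fully assigned cycle. This gives values to all but at most $e$ variables of $\psi$, and these values satisfy all but at most $5e$ clauses. If $\psi$ is far, then $e\ge\epsilon m'/5\ge\epsilon|V|/(40K)\ge2\delta|V|$. □

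### 4.2 Fingerprints

A *label* is a function $\beta:\mathbb F^3\to\{0,1\}$. A *view* is a tuple $\omega=(x,y,t,s)$, where $x,y,t$ form a basis of $\mathbb F^3$ and $s\in\mathbb F$. Fix distinct $\xi_0,\dots,\xi_{c-1}\in\mathbb F$. The *fingerprint* of $\beta$ at $\omega$ is
$$\texttt{fp}_\omega(\beta)=\sum_{i<c}\beta(x+\xi_iy)\,s^i\in\mathbb F .$$
It depends only on the values of $\beta$ on the plane spanned by $x$ and $y$. A set of labels is *ambiguous at $\omega$* if two of its members have the same fingerprint but different values at $t$.

**Lemma 4.2** *A set $L$ of labels is ambiguous at a uniformly random view with probability at most $2|L|/\sqrt c$.*

**Proof:** Fix two labels that differ on a set $\Delta\subseteq\mathbb F^3$ of density $\rho>0$. First let $x,y,t,s$ be uniform and independent. The points $x+\xi_iy$ are uniform and pairwise independent. By Chebyshev's inequality, they all miss $\Delta$ with probability at most $1/(c\rho)$. If one of them lies in $\Delta$, then the difference of the fingerprints is a nonzero polynomial in $s$ of degree less than $c$. It vanishes with probability at most $c/p=1/c$.

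Independently of this, $t\in\Delta$ with probability $\rho$. So the pair causes ambiguity with probability at most $\rho\,(1/(c\rho)+1/c)\le2/c$.

The vectors $x,y,t$ form a basis with probability at least $1/2$, so conditioning on this at most doubles the bound. Summing over pairs gives at most $4|L|^2/c$. The lemma follows because a probability is at most its square root. □

### 4.3 From Local Formulas to Monotone PHC-COVER

Let $\Phi$ be the set of all linear maps $\varphi:\mathbb F^3\to V$. We write such a map as an $r\times3$ matrix, and hence as a string of $3\ell$ bits. An assignment $\sigma$ defined on the image of $\varphi$ gives the label $\sigma\circ\varphi$.

**Lemma 4.3** *One can construct in polynomial time a monotone instance $(\mathcal S,\mathcal T)$ over $n\le7\ell$ variables such that*

- *if $\psi$ is satisfiable, then $\tau(\mathcal S,\mathcal T)\le k|\Phi|$;*
- *if $\psi$ is far, then $\tau(\mathcal S,\mathcal T)>g\cdot k|\Phi|$.*

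**Proof:** A *report* is a triple consisting of a view, a field element and a bit. There are at most $2p^{11}$ reports. For a label $\beta$ and a view $\omega=(x,y,t,s)$, define
$$R_\omega(\beta)=(\omega,\texttt{fp}_\omega(\beta),\beta(t)),\qquad R(\beta)=\{R_\omega(\beta)\mid\omega\text{ a view}\}.$$

Call $(\varphi_1,\dots,\varphi_k)\in\Phi^k$ a *cluster* if its members lie in one Hamming ball of radius $\ell/g^3$. They then all agree outside a set of at most $k\ell/g^3=7\ell/g^2$ positions.

Color $\Phi$ greedily so that distinct maps at distance at most $7\ell/g^2$ get different colors. At most $(3\ell+1)^{7\ell/g^2}$ colors are used, so the color $h(\varphi)$ can be written with $O(\ell\log\ell/g^2)$ bits.

The variables of our instance form one shared block and $k$ private blocks. The shared block has room for a set $\langle\varphi\rangle$. Each private block has room for a set $\langle h(\varphi)\rangle$ and, separately, one variable for each report. Thus
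$$n=6\ell+k\cdot O(\ell\log\ell/g^2+p^{11})=6\ell+O(\ell\log\ell/g+g^{353})\le7\ell .$$

For $j\in[k]$, $\varphi\in\Phi$ and a set $Z$ of reports, let $T(j,\varphi,Z)$ consist of $\langle\varphi\rangle$ in the shared block, together with $\langle h(\varphi)\rangle$ and $Z$ in the $j$-th private block. The terms are
$$\mathcal T=\{T(j,\varphi,R(\beta))\mid j\in[k],\ \varphi\in\Phi,\ \beta\text{ a label}\}.$$
The points in $\mathcal S$ are the sets
$$X=\bigcup_{j\in[k]}T(j,\varphi_j,Z_j)\tag{1}$$
for which $(\varphi_1,\dots,\varphi_k)$ is a cluster and the following condition holds.

> $(*)$ If $\sigma$ is an assignment to the union of the images of $\varphi_1,\dots,\varphi_k$ that falsifies no clause of $\Psi$, then $R(\sigma\circ\varphi_j)\subseteq Z_j$ for some $j$.

There are $2^{p^3}$ labels, at most $2^{3\ell}(3\ell+1)^{7\ell/g^2}$ clusters, and at most $2^n$ choices of $Z_1,\dots,Z_k$. Checking $(*)$ involves at most $2^{kp^3}$ assignments. So the instance can be built in time $2^{O(\ell)}=\mathrm{poly}(m)$.

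**Claim 4.4** *Let $X$ be given by (1) for a cluster. Then $T(j,\varphi,Z)\subseteq X$ if and only if $\varphi=\varphi_j$ and $Z\subseteq Z_j$.*

**Proof:** Assume the containment. The shared block shows that $\varphi$ agrees with the members of the cluster wherever they all agree. Thus $\mathrm{dist}(\varphi,\varphi_j)\le7\ell/g^2$. The $j$-th private block shows that $Z\subseteq Z_j$ and $h(\varphi)=h(\varphi_j)$, so $\varphi=\varphi_j$. The converse is immediate. □ (Claim 4.4)

If $\psi$ is satisfiable, let $\sigma$ satisfy $\Psi$. By $(*)$, the $k|\Phi|$ terms $T(j,\varphi,R(\sigma\circ\varphi))$ cover $\mathcal S$. This proves the first assertion of the lemma. The second is the following claim.

**Claim 4.5** *If $\psi$ is far, then every $\mathcal C\subseteq\mathcal T$ with $|\mathcal C|\le gk|\Phi|$ leaves some point of $\mathcal S$ uncovered.*

**Proof:** For each member of $\mathcal C$, fix one representation $T(j,\varphi,R(\beta))$ and put $\beta$ in a list $L_j(\varphi)$. Let $L(\varphi)=\bigcup_jL_j(\varphi)$. For uniform $\varphi$ we have $\mathbf E|L(\varphi)|\le gk$, and $\mathbf E|L_j(\varphi)|\le g$ for some $j$. By the symmetry of the private blocks we may take $j=1$.

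*Decoding assignments.* Choose a view $\omega=(x,y,t,s)$ and $u,u',w\in V$ uniformly and independently. For $v\in V$, let $\varphi^v$ be the linear map
$$x\mapsto u,\qquad y\mapsto u',\qquad t\mapsto v .$$
Note that $\varphi^w$ is uniform in $\Phi$ and independent of $\omega$.

Call $v$ *bad* if $L(\varphi^v)$ is ambiguous at $\omega$. For each $\alpha\in\mathbb F$, define a partial assignment $\sigma_\alpha$ on the variables that are not bad: $\sigma_\alpha(v)$ is the common value $\beta(t)$ of the labels $\beta\in L(\varphi^v)$ with fingerprint $\alpha$, or 0 if there are none. Let $B_\alpha$ be the set of variables of the clauses that $\sigma_\alpha$ falsifies. These objects depend on $\omega,u,u'$ but not on $w$.

We show that with positive probability all of the following hold:

- (a) $|L_1(\varphi^w)|\le2g$;
- (b) at most a $\delta$ fraction of $V$ is bad;
- (c) $\mathrm{dist}(w,B_\alpha)\le\ell/g^4$ for every $\alpha\in\mathbb F$.

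By Markov's inequality, (a) has probability at least $1/2$. The expected fraction of bad variables is the probability that $w$ is bad. By Lemma 4.2 this is at most $2gk/\sqrt c=14g^{-6}=o(\delta)$, so (b) has probability $1-o(1)$.

Now fix $\omega,u,u'$ satisfying (b). Erasing the values of $\sigma_\alpha$ on $B_\alpha$ leaves no clause falsified, so $B_\alpha$ has density at least $\delta$ by Lemma 4.1. By Lemma 2.3, Markov's inequality and a union bound over $\alpha$, (c) fails with probability at most $pg^4/\sqrt{\delta\ell}=o(1)$. Hence we can fix an outcome satisfying (a), (b) and (c).

*Choosing the point.* Let $A$ be the set of fingerprints at $\omega$ of the labels in $L_1(\varphi^w)$. For each $\alpha\in A$, use (c) and the locality of $\Psi$ to choose a clause $C_\alpha$ that is falsified by $\sigma_\alpha$ and has all its variables within distance $4\ell/g^4$ of $w$. By (a), these clauses have at most $6g<k$ variables altogether. Let $v_1=w$, and let $v_2,\dots,v_k$ list these variables, padded with copies of $w$. Put $\varphi_j=\varphi^{v_j}$.

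The $i$-th row of the matrix $\varphi^v$ depends on $v$ only through its $i$-th coordinate over $\mathbb F$. So changing one bit of $v$ changes at most $3\log p$ bits of $\varphi^v$. It follows that
$$\mathrm{dist}(\varphi_j,\varphi^w)\le 12\ell\log p/g^4\le\ell/g^3,$$
and $(\varphi_1,\dots,\varphi_k)$ is a cluster.

Let $Z_j$ consist of all reports except $R_\omega(\beta)$ for $\beta\in L_j(\varphi_j)$, and define $X$ by (1). By Claim 4.4, no member of $\mathcal C$ covers $X$.

*The point belongs to $\mathcal S$.* Suppose that $\sigma$ is a counterexample to $(*)$. By the choice of $Z_j$, for every $j$ there is $\beta_j\in L_j(\varphi_j)$ with
$$R_\omega(\sigma\circ\varphi_j)=R_\omega(\beta_j).$$
The maps $\varphi_j$ coincide on the span of $x$ and $y$. So the labels $\sigma\circ\varphi_j$, and hence the labels $\beta_j$, all have the same fingerprint $\alpha$. Taking $j=1$ shows that $\alpha\in A$.

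Every variable of $C_\alpha$ is some $v_j$, and it is not bad because $\sigma_\alpha$ assigns it. For this variable,
$$\sigma(v_j)=(\sigma\circ\varphi_j)(t)=\beta_j(t)=\sigma_\alpha(v_j).$$
Thus $\sigma$ falsifies $C_\alpha$, whereas a counterexample to $(*)$ falsifies no clause. Therefore $(*)$ holds and $X\in\mathcal S$. □ (Claim 4.5)

This proves both assertions. □ (Lemma 4.3)

We state the conclusion for all four problems considered in [10]. PTT-MinDNF is the version of TT-MinDNF that allows "don't care" entries. HC-COVER is the case of PHC-COVER in which the whole hypercube must be covered.

**Theorem 4.6 (subsumes Th. 1.1)** *For every constant $0<\gamma<1/400$, it is NP-hard to approximate TT-MinDNF, PTT-MinDNF, PHC-COVER or HC-COVER on $d$ variables within a factor $d^\gamma$.*

**Proof:** Apply Lemma 4.3 to $\psi$ and put $M=k|\Phi|$. Feasibility of the resulting instance can be checked in polynomial time. If it is infeasible, then $\psi$ is unsatisfiable and we output a fixed negative instance.

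Otherwise apply Lemma 3.1, which takes time $2^{O(\ell)}=\mathrm{poly}(m)$. If $\psi$ is satisfiable, then $\texttt{DNF-size}(f)\le2^{n+1}M$. If $\psi$ is far, then $\texttt{DNF-size}(f)>2^ngM$. Since $d=2n+1=O(g^{400})$, the gap $g/2$ exceeds $d^\gamma$ for large $m$.

This proves the theorem for TT-MinDNF, and so for PTT-MinDNF. Lemma 4.3 itself handles PHC-COVER. For HC-COVER, add variables $z\in\{0,1\}^n$. Allow the terms "$T\subseteq X$ and $z=a$" for all $T\in\mathcal T$ and all $a$, and the terms "$X=X_0$" for all $X_0\notin\mathcal S$. Each value of $z$ needs its own cover of $\mathcal S$, so the optimum again lies between $2^n\tau$ and $2^n(\tau+1)$. □

## 5 A Shortcut from Low-error PCPs

Section 4 creates the growing gap that [10] imports. For a comparison on equal terms, we show how little is needed when the gap is imported. The following is the Raz–Safra PCP as quoted in [10, Theorem 4.14], with answers of $\lfloor\log\log N\rfloor$ bits.

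**Theorem 5.1 ([18])** *There are constants $q$ and $\eta>0$ and a polynomial-time reduction from SAT instances of length $N$ to systems of constraints, each on $q$ distinct variables over an alphabet $\Sigma$ of size at most $\log N$. Satisfiable instances give satisfiable systems. For unsatisfiable instances, no assignment satisfies more than a $(\log N)^{-\eta}$ fraction of the constraints.*

**Proof of Theorem 1.1 from Theorem 5.1:** Suppose that there are $m$ constraints. Name the $qm$ occurrences of variables by distinct bit strings of a common length $O(\log N)$. For $j\in[q]$, an occurrence $o$ and $Z\subseteq\Sigma$, let
$$T(j,o,Z)=\{j\}\times(\langle o\rangle\sqcup Z).$$
These sets lie in a universe of size $O(\log N)$. The terms are the sets $T(j,o,\{a\})$ with $a\in\Sigma$.

For each constraint, on variables $v_1,\dots,v_q$ say, we include as points all sets $\bigcup_jT(j,o_j,Z_j)$ such that

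- each $o_j$ is an occurrence of $v_j$, anywhere in the system;
- every tuple $(a_1,\dots,a_q)$ satisfying the constraint has $a_j\in Z_j$ for some $j$.

This instance can be built in polynomial time. A satisfying assignment gives a cover with $q\cdot qm$ terms, one for each pair $(j,o)$.

Conversely, take a cover with $\lambda\cdot qm$ terms. Let $L(o)$ be the set of $a$ such that some $T(j,o,\{a\})$ is in the cover. Let $L(v)$ be a shortest list among the occurrences of $v$. For any constraint, choosing these occurrences and $Z_j=\Sigma\setminus L(v_j)$ gives an uncovered set. That set cannot be a point, so $L(v_1)\times\dots\times L(v_q)$ contains a satisfying tuple.

As in [14], give each $v$ an independent uniform value from $L(v)$. By two applications of the AM–GM inequality, the expected fraction of satisfied constraints $C$ is at least
$$\frac1m\sum_C\prod_{v\in C}\frac1{|L(v)|}\ \ge\ \Big(\prod_o|L(o)|\Big)^{-1/m}\ \ge\ \lambda^{-q}.$$
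In the unsatisfiable case we get $\lambda\ge(\log N)^{\eta/q}$, against $\lambda\le q$ in the satisfiable case. Lemma 3.1 now finishes the proof as in Theorem 4.6. □

## 6 Conclusions and Open Problems

The $d^\gamma$ hardness of TT-MinDNF needs nothing from the theory of PCPs beyond a constant gap. Since PHC-COVER is a special case of SET-COVER, the same is true of the $\log^\gamma N$ hardness of SET-COVER on instances of size $N$.

We have not optimized the exponent, and our argument does not approach the factor $d^{1-\epsilon}$ that Khot and Saket [13] obtain under a stronger assumption. It would be interesting to reach that factor by an elementary polynomial-time reduction.
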